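\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[left=0.75in,right=0.75in,top=0.95in]{geometry}
\usepackage{mathptmx,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,hyperref}

\newcommand{\X}{\mathcal X_k}
\newcommand{\Y}{\mathcal Y_n}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hnull}{\textnormal{H}_0}
\newcommand{\Hone}[1]{\textnormal{H}_{1,#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\title{What rank spacings can detect: exact correlations and sharp power limits for multivariate two-sample tests}
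\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Linear rank-spacing statistics have explicit finite sample null distributions, and for univariate data and a fixed regular weight function they are asymptotically equivalent to linear rank statistics. It has been proposed to carry both properties to $\R^p$ by reading $N$ multivariate ranks along a curve through the unit cube. We ask how much of the information in ranks is accessible to linear spacing statistics at all. We compute every canonical correlation between the two families, for all sample sizes; the first is the identity between the Wilcoxon and Mann-Whitney statistics. We then determine all their joint limit laws for uniformly square-integrable weights. These are normal mixtures whose covariance is a functional of a Brownian bridge, and they yield a necessary and sufficient condition for a curve to preserve efficiency. The Hilbert curve satisfies it. The back-and-forth curve fails it for every $p\ge2$, and along this curve spacing tests have local power only in the first $\lfloor p/2\rfloor+1$ coordinates. For sorted ranks and bounded weights, the detection rate in each later coordinate $j$ is exactly $N^{-(p-j+1)/p}$, and at this rate the signal appears in the variance of the statistic and not in its mean.
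\end{abstract}

\section*{Introduction}

Let $\X=\{X_1,\dots,X_k\}$ and $\Y=\{Y_1,\dots,Y_n\}$ be independent samples from absolutely continuous laws $F$ and $G$, with pooled sample $\Z$ of size $N=k+n$. On the real line there are two classical ways of building a linear, distribution-free test of $\Hnull:F=G$. One may weight the ranks that $\Y$ occupies in $\Z$, or one may weight the gaps between these ranks. The second construction goes by the names of rank spacings, spacing frequencies \cite{HR80}, placements \cite{OW82} and block frequencies (see \cite{Hol25} for a review). Its null distribution is explicit enough to permit exact $p$-value computations \cite{ETS20}. For affine weights the two constructions agree, which is the identity between the statistics of Wilcoxon and of Mann and Whitney \cite{MW47}. For weights that discretize a fixed regular function on $(0,1)$, they are asymptotically equivalent by the work of Holst and Rao \cite{HR80}. The choice between them has therefore appeared to be a matter of convenience.

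In $\R^p$, distribution-free ranks are obtained by transporting $\Z$ to a fixed grid \cite{HBCM21}, and linear statistics of such ranks can be fully efficient \cite{DBS21}. Erdmann-Pham \cite{EP22} matches their weights to general parametric models, and replaces optimal transport by iterated sorting. To obtain exact finite sample distributions, he threads a curve through the grid and forms spacings along it, recommending the curve that sweeps back and forth, which we call the snake. Theorem 10 of \cite{EP22} states that the resulting test is asymptotically equivalent to the rank test under $\Hnull$. The last remark of that paper suggests that this persists under local alternatives as soon as the averages of the weights converge, and leaves the matter open.

The univariate theory does not cover this situation. A smooth function on the cube, read along a curve that becomes longer with $N$, may oscillate on many scales and have no strong limit on $(0,1)$. This leads to a question that is meaningful already for $p=1$, and that does not seem to have been asked: which linear rank statistics can be imitated by \emph{some} linear spacing statistic, and what power is left when they cannot? We answer it in finite samples (Theorem \ref{thm:exact}) and asymptotically (Theorems \ref{thm:limit} and \ref{thm:criterion}). The answer confirms the suggestion of \cite{EP22} for the Hilbert curve and refutes it for the snake, along which about half of the coordinates are lost however the weights are tuned (Theorem \ref{thm:snake}). In particular, the null equivalence in \cite[Theorem 10]{EP22} holds in general only in the sense that the two marginal limit laws agree; the two statistics can be asymptotically independent. Finally, we find the size that a signal in a lost coordinate must have in order to be detected (Theorem \ref{thm:boundary}).

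\section*{Rank spacings as ranks on a random clock}

Write $\alpha=k/N$, $\beta=n/N$, $\sigma=\sqrt{\alpha\beta}$ and $\kappa=\sqrt{\alpha/\beta}$. In asymptotic statements $\alpha$ converges to a point of $(0,1)$, the same letters denote the limits, and constants $C$ may depend on them. Suppose that $\Z$ has been arranged as $Z_{(1)},\dots,Z_{(N)}$ by a rule that depends only on the set $\Z$. Let $\xi_i=1$ if $Z_{(i)}\in\Y$ and $\xi_i=0$ otherwise. Under $\Hnull$ these labels are independent of $\Z$ and uniform over the binary sequences with $n$ ones. Put
\[
M_i=\xi_1+\dots+\xi_i,\qquad \eps_i=\frac{\xi_i-\beta}{\sigma\sqrt N},\qquad B_N(t)=\sum_{i\le Nt}\eps_i,
\]
so that under $\Hnull$, $B_N$ converges weakly to a standard Brownian bridge $B$. For $x=0,\dots,n$ let $D_x$ be the number of $X$'s preceded by exactly $x$ of the $Y$'s; the rank spacings are the numbers $D_x+1$. Up to normalization, the linear rank and spacing statistics with weights $f=(f_1,\dots,f_N)$ and $b=(b_0,\dots,b_n)$ are
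\[
T^f=\sum_{i=1}^N f_i\eps_i,\qquad S^b=-\frac1{\kappa\sqrt N}\sum_{x=0}^n b_x\Big(D_x-\frac{k}{n+1}\Big).
\]
We identify $f$ and $b$ with step functions on $[0,1)$ having $N$ and $n+1$ equal steps, extended by zero to $\R$. Their $L^2$ norms are denoted by $\|\cdot\|$, and $\Var f$, $\Var b$ refer to Lebesgue measure on $[0,1)$.

Separating the two values of $\xi_i$ gives $\sum_i b_{M_{i-1}}(\xi_i-\beta)=\alpha\sum_{x<n}b_x-\beta\sum_x b_xD_x$. Since $\alpha n=\beta k$,
\begin{equation}\label{eq:clock}
S^b=\sum_{i=1}^N b_{M_{i-1}}\eps_i+O\Big(\frac{\|b\|_\infty}{\sqrt N}\Big),
\qquad\text{where}\qquad
\frac{M_i}{n}=\frac iN+\frac{\kappa B_N(i/N)}{\sqrt N}.
\end{equation}
A spacing statistic is thus a rank statistic that looks up its weights on a random clock, and the clock is off by about $\sqrt N$ positions. This suggests three questions.
\begin{enumerate}[label=(\alph*)]
\item \textbf{How close are the two families in finite samples?} They span linear spaces of dimensions $N-1$ and $n$, whose relative position is described by their canonical correlations.
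\item \textbf{What is their joint limit when the weights feel the error of the clock?} The error is driven by the same labels as the statistics, so joint normality cannot be taken for granted.
\item \textbf{Which curves preserve power, and what is lost along the others?} Here the weights should be left free, since a poor curve might be compensated by well chosen weights.
\end{enumerate}
We take these up in order, and then turn to alternatives that are not contiguous.

\section*{Exact finite sample correlations}

Let $f^{(r)}$ and $b^{(r)}$ be the polynomials of degree $r$, with positive leading coefficients, that are orthonormal for the uniform laws on $\{1,\dots,N\}$ and $\{0,\dots,n\}$ respectively. These are the discrete Chebyshev polynomials.

\begin{theorem}\label{thm:exact}
For all $k,n\ge1$, under $\Hnull$,
\begin{equation}\label{eq:var}
\Var T^f=\frac N{N-1}\Var f,\qquad \Var S^b=\frac{n(N+1)}{N(n+2)}\Var b.
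\end{equation}
For $1\le r\le N-1$ and $1\le s\le n$, the statistics $T^{f^{(r)}}$ and $S^{b^{(s)}}$ are uncorrelated unless $r=s$, in which case their correlation $\rho_r$ is positive and
\[
\rho_r^2=\prod_{l=2}^r\frac{(n+1-l)(N+l)}{(n+1+l)(N-l)}.
\]
Thus $\rho_1=1,\rho_2,\dots,\rho_n$ are the canonical correlations between linear rank and linear spacing statistics.
\end{theorem}

\begin{proof}
We may generate the labels from univariate samples. Let $I_l$ be the rank of $X_l$ in $\Z$ and $J_l$ the number of $Y$'s below $X_l$. These are uniform on $\{1,\dots,N\}$ and $\{0,\dots,n\}$. For centered $f$ and $b$, the statistics $T^f$ and $S^b$ equal $-(\sigma\sqrt N)^{-1}\sum_l f_{I_l}$ and $-(\kappa\sqrt N)^{-1}\sum_l b_{J_l}$. The rank $I_1$ is independent of the relative order of the other observations, and hence of $J_2$. Moreover $\P(J_2=y\mid J_1=x)=(1+\mathbf 1_{x=y})/(n+2)$. Writing $(I,J)=(I_1,J_1)$, we obtain
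\[
\E\Big[\sum_l f_{I_l}\sum_l b_{J_l}\Big]=k\,\E f_Ib_J,\qquad
\E\Big(\sum_l f_{I_l}\Big)^2=\frac{kn}{N-1}\E f_I^2,\qquad
\E\Big(\sum_l b_{J_l}\Big)^2=\frac{k(N+1)}{n+2}\E b_J^2 .
\]
This proves \eqref{eq:var}, and shows that
\begin{equation}\label{eq:corr}
\operatorname{Corr}(T^f,S^b)=\sqrt{\frac{(N-1)(n+2)}{n(N+1)}}\ \operatorname{Corr}(f_I,b_J).
\end{equation}
Given $I$, the variable $J$ is hypergeometric. Given $J$, the variable $I$ is the $(J+1)$-st smallest element of a uniform $(n+1)$-subset of $\{1,\dots,N\}$. The falling and rising factorial moments of these laws are, for $r\le n$,
\[
\E[J^{\underline r}\mid I]=\frac{n^{\underline r}}{(N-1)^{\underline r}}(I-1)^{\underline r},\qquad
\E[I^{\overline r}\mid J]=\frac{(N+1)^{\overline r}}{(n+2)^{\overline r}}(J+1)^{\overline r}.
\]
Both conditional expectations therefore preserve the degrees of polynomials. Conditioning on $I$ if $r>s$, and on $J$ if $r<s$, gives $\E f^{(r)}_Ib^{(s)}_J=0$. Hence $\E[b^{(r)}_J\mid I]=\lambda_rf^{(r)}_I$ and $\E[f^{(r)}_I\mid J]=\lambda_rb^{(r)}_J$, with $\lambda_r=\E f^{(r)}_Ib^{(r)}_J$. Comparing leading coefficients shows that $\lambda_r>0$ and that $\lambda_r^2$ is the product of the two fractions in the last display. The square root in \eqref{eq:corr} equals $1/\lambda_1$, so $\rho_r=\lambda_r/\lambda_1$.
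\end{proof}

The use of degree-preserving conditional expectations is classical; see \cite{DKS08}, and \cite{Pap22} for the same polynomials in the study of correlations between order statistics. It is \eqref{eq:corr} that makes this device applicable to the two families of test statistics. Cauchy-Schwarz now identifies the best imitation of a given rank statistic.

\begin{corollary}
If $f=\sum_{r\ge1}\hat f_rf^{(r)}$ has unit variance, the largest squared correlation of $T^f$ with a linear spacing statistic is $\sum_{r\le n}\rho_r^2\hat f_r^2$. When positive, it is attained by $b_x=\E[f_I\mid J=x]$.
\end{corollary}

\begin{remark}
For $k=n=10$, no linear spacing statistic has squared correlation above $\rho_2^2=11/13$ with Mood's statistic. For large $N$, taking logarithms gives $\rho_r^2\to e^{-\kappa^2y^2}$ when $r/\sqrt N\to y$. The two spaces have dimensions of order $N$, but effectively share only of order $\sqrt N$ directions.
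\end{remark}

\section*{Extension to oscillating weights}

Correlations determine power only when limits are jointly normal. The next two lemmas identify what replaces joint normality. Throughout this section we work under $\Hnull$, and all weights depend on $N$.

Let $\pi_i=\P(\xi_i=1\mid\xi_1,\dots,\xi_{i-1})=(n-M_{i-1})/(N-i+1)$, and define the martingale differences
\[
\tilde\eps_i=\frac{\xi_i-\pi_i}{\sigma\sqrt N}=\eps_i+\frac{B_N((i-1)/N)}{N-i+1}.
\]
As $\pi_i$ is the mean of the last $N-i+1$ labels, Hoeffding's inequality for sampling without replacement \cite{Hoe63} gives
\begin{equation}\label{eq:pi}
(\E|\pi_i-\beta|^8)^{1/8}\le C(N-i+1)^{-1/2}.
\end{equation}
The first lemma is an urn version of Rootz\'en's theorem on stochastic integrals with oscillating integrands \cite{Roo80}.

\begin{lemma}\label{lem:stable}
Let $v_i\in\R^m$ be uniformly bounded functions of $\xi_1,\dots,\xi_{i-1}$. Suppose that $N^{-1}\sum_{i\le Nt}v_i\to0$ in probability for each $t$, and that $(B_N,N^{-1}\sum_iv_i\otimes v_i)\Rightarrow(B,\Omega)$ with $\Omega$ a measurable function of $B$. Then $(B_N,\sum_iv_i\eps_i)\Rightarrow(B,V)$, where $V\mid B\sim\mathcal N(0,\Omega)$.
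\end{lemma}

\begin{proof}
By taking linear combinations we may assume $m=1$. By \eqref{eq:pi}, the terms with $i>(1-\eta)N$ contribute $O(\sqrt\eta)$ to $\E\sum_i|\tilde\eps_i-\eps_i|$. On $[0,1-\eta]$, the process $B_N(t)/(1-t)$ is uniformly approximated in probability by step functions on a fixed fine partition. It follows that $\sum_iv_i(\tilde\eps_i-\eps_i)\to0$ in probability. It also follows that, jointly with $B_N$, the partial sums of the $\tilde\eps_i$ converge to $W(t)=B(t)+\int_0^tB(s)(1-s)^{-1}\dd s$, a Brownian motion that generates the same $\sigma$-algebra as $B$.

Fix $\lambda\in\R$ and a step function $g$, and put $y_i=g(i/N)+\lambda v_i$. The product
\[
\prod_i \frac{e^{\ii y_i\tilde\eps_i}}{\E[e^{\ii y_i\tilde\eps_i}\mid\xi_1,\dots,\xi_{i-1}]}
\]
has mean one. It is bounded, because each denominator is $1+O(N^{-1})$. By Taylor expansion, \eqref{eq:pi} and the first hypothesis, the product of the denominators is $\exp(-\frac12\int g^2-\frac{\lambda^2}{2N}\sum_iv_i^2+o_\P(1))$. The sums $\sum_iv_i\tilde\eps_i$ have bounded variance, and any subsequential limit $(B,V)$ satisfies
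\[
\E\big[e^{\ii\int g\dd W}e^{\ii\lambda V+\lambda^2\Omega/2}\big]=e^{-\frac12\int g^2}=\E e^{\ii\int g\dd W}.
\]
The variables $e^{\ii\int g\dd W}$ span a dense subspace of the square-integrable functions of $B$. Hence $\E[e^{\ii\lambda V}\mid B]=e^{-\lambda^2\Omega/2}$.
\end{proof}

The second lemma shows that only the macroscopic part of the clock matters, even if the weights vary from one index to the next.

\begin{lemma}\label{lem:average}
Let $b$ and $f$ be uniformly bounded, and suppose that $b(t+s/\sqrt N)f(t)\to\gamma(t,s)$ weak-$*$ in $L^\infty([0,1]\times\R)$. Then, jointly with $B_N\Rightarrow B$,
\[
\frac1N\sum_{i=1}^Nb_{M_{i-1}}f_i\ \Rightarrow\ \Gamma(B):=\int_0^1\gamma(t,\kappa B(t))\dd t .
\]
\end{lemma}

Since $B(t)$ has a density for $0<t<1$, the choice of a version of $\gamma$ is immaterial.

\begin{proof}
Call the left side $\Gamma_N$. For $\delta>0$ let $\ell=\lceil\delta n/\sqrt N\rceil$ and $b^\delta_x=\ell^{-1}\sum_{y=0}^{\ell-1}b_{x+y}$, and define $\Gamma_N^\delta$ with $b^\delta$ in place of $b$. If an integer variable $H$ has a unimodal law with largest atom $\mu$, then $|\E(b_H-b_H^\delta)|\le2\ell\mu\|b\|_\infty$. Now take indices with $i+\eta N\le l\le(1-\eta)N$. Given $\xi_1,\dots,\xi_{i-1}$, the increment $M_{l-1}-M_{i-1}$ is hypergeometric, and hence unimodal. By Stirling's formula its atoms are at most $C_\eta N^{-1/2}$ on the event $|\pi_i-\beta|\le\min(\alpha,\beta)/2$, whose probability tends to one uniformly by \eqref{eq:pi}. Expanding the square, and bounding the remaining pairs of indices trivially, gives
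\[
\limsup_N\E|\Gamma_N-\Gamma_N^\delta|^2\le C\eta+C_\eta\delta .
\]
The left side therefore vanishes as $\delta\to0$.

By \eqref{eq:clock}, $\Gamma_N^\delta=\Psi_N(\kappa B_N)+o(1)$, where
\[
\Psi_N(y)=\frac1\delta\int_0^1\int_{y(t)}^{y(t)+\delta}b(t+s/\sqrt N)f(t)\dd s\dd t .
\]
These functionals are $C/\delta$-Lipschitz in the supremum norm. They converge pointwise to the functional $\Psi$ obtained by using $\gamma$ as the integrand. Thus $(B_N,\Gamma_N^\delta)\Rightarrow(B,\Psi(\kappa B))$. By Lebesgue's differentiation theorem and bounded convergence, $\Psi(\kappa B)\to\Gamma(B)$ in $L^1$ as $\delta\to0$.
\end{proof}

Call a sequence of weights \emph{admissible} if their squared moduli are uniformly integrable on $[0,1]$. Let $b$ be admissible and $\R^m$-valued, and $f$ admissible and real. By weak compactness and the Dunford-Pettis theorem, every subsequence has a further subsequence along which $b\rightharpoonup\bar b$ and $f\rightharpoonup\bar f$ in $L^2$, while the oscillating parts $b^\circ=b-\bar b$ and $f^\circ=f-\bar f$ satisfy
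\begin{equation}\label{eq:limits}
b^\circ\otimes b^\circ\rightharpoonup A_b,\qquad (f^\circ)^2\rightharpoonup A_f,\qquad b^\circ(t+s/\sqrt N)f^\circ(t)\rightharpoonup\gamma(t,s),
\end{equation}
weakly in $L^1$ on bounded sets. Write $\Sigma=\int A_b$ and $\tau^2=\int A_f$. (In the language of semiclassical analysis, $\gamma$ is the Fourier transform of a joint Wigner measure at scale $N^{-1/2}$ \cite{LP93}.) Shifts by $s/\sqrt N$ do not alter weak limits, so $2|\gamma(t,s)|\le\eta\operatorname{tr}A_b(t)+\eta^{-1}A_f(t)$ for every $\eta>0$. Consequently
\begin{equation}\label{eq:bilinear}
\int_0^1\operatorname*{ess\,sup}_s|\gamma(t,s)|\dd t\le\lim\|b^\circ\|\,\|f^\circ\|,
\end{equation}
and $\Gamma(B)$ remains well defined.

\begin{theorem}\label{thm:limit}
Along any such subsequence, under $\Hnull$,
\[
(B_N,S^b,T^f)\Rightarrow\Big(B,\ \int\bar b\dd B+V,\ \int\bar f\dd B+V'\Big),\qquad
\begin{pmatrix}V\\V'\end{pmatrix}\Big|\ B\ \sim\ \mathcal N\left(0,\begin{pmatrix}\Sigma&\Gamma(B)\\\Gamma(B)^*&\tau^2\end{pmatrix}\right).
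\]
\end{theorem}

\begin{proof}
Truncating the weights at a high level changes them by a uniformly small amount in $L^2$. Pass to a diagonal subsequence along which the limits exist for all integer truncation levels. By \eqref{eq:var} and \eqref{eq:bilinear}, the statistics and all parameters of the limit then change by a small amount too. We may thus assume that $b$ and $f$ are uniformly bounded.

Split the statistics according to $b=\bar b+b^\circ$ and $f=\bar f+f^\circ$, where $\bar b$ and $\bar f$ are discretized by averaging over steps. By \eqref{eq:var}, in treating the first parts we may replace $\bar b$ and $\bar f$ by smooth functions. Then $\sum_i(\bar b_{M_{i-1}}-\bar b(i/N))\eps_i\to0$ by Lemma \ref{lem:stable} with $\Omega=0$, and summation by parts gives the limits $\int\bar b\dd B$ and $\int\bar f\dd B$.

For the oscillating parts use \eqref{eq:clock} and take $v_i=(b^\circ_{M_{i-1}},f_i^\circ)$. Apply Lemma \ref{lem:average} to the pairs $(b^\circ,\mathbf 1_{[0,t]})$, $(b^\circ\otimes b^\circ,1)$ and $(b^\circ,f^\circ)$. The limits are $0$, $\Sigma$ and $\Gamma(B)$, respectively. Together with $f^\circ\rightharpoonup0$ and $\|f^\circ\|\to\tau$, these are the hypotheses of Lemma \ref{lem:stable}.
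\end{proof}

As $\Sigma$ and $\tau$ are deterministic, each statistic on its own is asymptotically normal. The mixture shows only in the joint law, which is what governs power.

\section*{Extension to multivariate sample spaces}

By a \emph{scan} we mean, for each $N$, an ordered partition $Q_1,\dots,Q_N$ of $[0,1]^p$ (up to null sets) into cells of volume $1/N$, with $\max_i\operatorname{diam}(Q_i\cup Q_{i+1})\to0$, together with distinct points $c_i\in Q_i$. A rank map is a bijection $H_N:\Z\to\{c_1,\dots,c_N\}$ determined by the set $\Z$, and $Z_{(i)}=H_N^{-1}(c_i)$. We assume that under $\Hnull$
\begin{equation}\label{eq:consistent}
\frac1N\sum_{Z\in\Z}|H_N(Z)-P_0(Z)|\to0\quad\text{in probability},
\end{equation}
for an almost everywhere invertible map $P_0$ pushing $F$ to the uniform law on the cube. For optimal transport ranks this holds for every absolutely continuous $F$ \cite[Proposition 2.1 and Theorem 2.1]{DBS21}. The \emph{sorted ranks} of \cite[Theorem 6]{EP22}, for $N=a^p$, split $\Z$ into $a$ equal groups by the first coordinate, then each group by the second coordinate, and so on. When $F$ is a product law they satisfy \eqref{eq:consistent} by the Glivenko-Cantelli theorem.

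For a centered $w\in L^2([0,1]^p;\R^m)$ let $w_N$ be the weights $N\int_{Q_i}w$. The map $w\mapsto w_N$ is an $L^2$ contraction, $\|w_N\|\to\|w\|$, and $(w_N)$ is admissible by Jensen's inequality. We write $T^w$ for $T^{w_N}$, and $S^w$ for any $S^b$ with $\|b-w_N\|\to0$. Averaging $w_N$ over $n+1$ equal steps provides such a $b$, as one sees by approximating $w$ by continuous functions. For continuous $w$, the weights $w(c(x/n))$ of \cite{EP22} also qualify, where the curve $c$ interpolates the points $c_i$. By \eqref{eq:var} all choices are asymptotically equivalent.

For a centered real $h\in L^2([0,1]^p)$, let $\Hone h$ be the alternative in which $X\sim F$ and $Y$ has the law at parameter $N^{-1/2}$ of a quadratic mean differentiable family through $F$ with score $z=h\circ P_0$.

\begin{corollary}\label{cor:power}
Let $b$ be admissible and $f=h_N$. Along any subsequence as in \eqref{eq:limits},
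\[
S^b\ \xrightarrow{\ \Hone h\ }\ \int\bar b\dd B^h+\sigma\Gamma(B^h)+V,\qquad B^h(t)=B(t)+\sigma\int_0^t\bar f,
\]
where $V\sim\mathcal N(0,\Sigma)$ is independent of $B$.
\end{corollary}

\begin{proof}
Under $\Hnull$ we have $N^{-1}\sum_i(z(Z_{(i)})-f_i)^2\to0$ in probability. For continuous $h$ this follows from \eqref{eq:consistent}, and in general by $L^2$ approximation. Local asymptotic normality \cite[Theorem 7.2]{vdV98} and \eqref{eq:var}, applied conditionally on $\Z$, then express the log-likelihood ratio as
\[
\frac1{\sqrt N}\sum_iz(Z_{(i)})\xi_i-\frac\beta2\|h\|^2+o_\P(1)
=\sigma T^h-\frac{\sigma^2}2\|h\|^2+\Big[\frac\beta{\sqrt N}\sum_{Z\in\Z}z(Z)-\frac{\beta^2}2\|h\|^2\Big]+o_\P(1).
\]
The bracket is independent of the labels, and the exponential of its limit has mean one. By the general form of Le Cam's third lemma \cite[Theorem 6.6]{vdV98}, the limit under $\Hone h$ is the law in Theorem \ref{thm:limit} reweighted by
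\begin{equation}\label{eq:tilt}
\exp\Big(\sigma\int\bar f\dd B-\frac{\sigma^2}2\|\bar f\|^2\Big)\exp\Big(\sigma V'-\frac{\sigma^2\tau^2}2\Big).
\end{equation}
Given $B$, the second factor has mean one and shifts $V$ by $\sigma\Gamma(B)$. The first turns $B$ into $B^h$, by the Cameron-Martin formula.
\end{proof}

\subsection*{Curves that preserve efficiency}

\begin{theorem}\label{thm:criterion}
Fix a scan and a centered $h$ with $\|h\|=1$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $S^h-T^h\to0$ in probability under $\Hnull$, and hence under all contiguous alternatives.
\item For some admissible real weights $b$ with $\Var b\to1$, and some level in $(0,1)$, the tests rejecting for large $S^b$ and for large $T^h$ have the same limiting power against $\Hone h$.
\item $\int_0^1\|h_N(\cdot+s/\sqrt N)-h_N\|^2\dd s\to0$.
\end{enumerate}
They hold for every such $h$ if and only if
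\begin{equation}\label{eq:local}
N^{-3/2}\sum_{|i-l|\le\sqrt N}|c_i-c_l|^2\to0 .
\end{equation}
\end{theorem}

\begin{proof}
It suffices to argue along subsequences as in \eqref{eq:limits}, with $f=h_N$. Translation is continuous in $L^2$, so (c) is equivalent to the same statement for $f^\circ$. Boundary strips of width $O(N^{-1/2})$ are negligible by admissibility.

Assume (c) and take $\|b-h_N\|\to0$. By the triangle inequality, (c) extends to $s$ in any bounded interval. Hence $\gamma(t,s)=A_f(t)$ and $\Gamma(B)=\tau^2=\Sigma$. Thus $V=V'$ in Theorem \ref{thm:limit}, which gives (a). Clearly (a) implies (b).

Assume (b), and let $(S,T)$ be the null limit of $(S^b,T^h)$. Both components are standard normal, so the critical values tend to a common $z_0$. The likelihood ratio \eqref{eq:tilt} equals $e^{\sigma T-\sigma^2/2}$. Uniqueness in the Neyman-Pearson lemma therefore forces $\{S>z_0\}=\{T>z_0\}$ almost surely. If $\tau=0$, then $\|f^\circ\|\to0$ and (c) holds. If $\tau>0$, this event has conditional probability in $(0,1)$ given $B$, and so the conditionally Gaussian pair $(V,V')$ must have $\Sigma>0$ and correlation one. That is, $\Gamma(B)=\tau\sqrt\Sigma$ almost surely. With $\lambda=\tau/\sqrt\Sigma$,
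\[
\big(\lambda b^\circ(t+s/\sqrt N)-f^\circ(t)\big)^2\rightharpoonup e(t,s):=\lambda^2A_b(t)-2\lambda\gamma(t,s)+A_f(t)\ge0,
\]
and $\int e(t,\kappa B(t))\dd t=0$ almost surely. The density of $B(t)$ is everywhere positive, so $e=0$ almost everywhere. Hence $\int_0^2\|\lambda b^\circ(\cdot+s/\sqrt N)-f^\circ\|^2\dd s\to0$. Comparing both $f^\circ(\cdot+s/\sqrt N)$ and $f^\circ$ with $\lambda b^\circ(\cdot+(s+s')/\sqrt N)$, and integrating over $s,s'\in[0,1]$, gives (c).

Finally, (c) for the $p$ centered coordinate functions is \eqref{eq:local}. Conversely, \eqref{eq:local} gives (c) for Lipschitz $h$, and then for all $h$ since $h\mapsto h_N$ is a contraction.
\end{proof}

\begin{example*}[The Hilbert curve]
The Hilbert curve is a measure-preserving, $1/p$-H\"older map of $[0,1]$ onto $[0,1]^p$ (see \cite{HO16}). If $Q_i$ is the image of $[(i-1)/N,i/N]$, the left side of \eqref{eq:local} is $O(N^{-1/p})$. Therefore $S^w-T^w\to0$ for every square-integrable $w$, under $\Hnull$ and all contiguous alternatives, and the spacing test has the full Pitman efficiency of the rank test. When $N=a^p$ with $a$ a power of two, the cells are the usual sub-cubes, so only the order in which the ranks are read differs from the snake.
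\end{example*}

\subsection*{The coordinates visible along the snake}

Let $p\ge2$, $N=a^p$ with $a\to\infty$, and $\psi(x)=\operatorname{dist}(x,2\mathbb Z)$. The \emph{snake} takes $Q_i$ to be the sub-cube of side $1/a$ that contains
\[
\big(\psi(t),\psi(at),\dots,\psi(a^{p-1}t)\big)\qquad\text{for }(i-1)/N<t<i/N .
\]
This is the recursive enumeration recommended in \cite{EP22}, with the reflections that make consecutive cells share a face. One sweep of coordinate $j$ takes $a^{p-j+1}$ steps, to be compared with the clock error $a^{p/2}$. Put
\[
q=\lfloor p/2\rfloor+1,
\]
and let $E_j$ denote the operator that integrates out $u_{j+1},\dots,u_p$.

\begin{theorem}\label{thm:snake}
Along the snake the following hold.
\begin{enumerate}[label=(\alph*)]
\item For all admissible weights $b$, the statistic $S^b$ has the same subsequential limit laws under $\Hone h$ as under $\Hone{E_qh}$. In particular, if $E_qh=0$ these are its null limits.
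\item If $p$ is odd, then $S^w\to\mathcal N(\sigma\int w\,E_qh,\int w\otimes w)$ under $\Hone h$. The largest Pitman efficiency of an admissible spacing test relative to $T^h$ is $\|E_qh\|^2/\|h\|^2$. When positive, it is attained by $w=E_qh$.
\item If $p$ is even, the limit of $S^w$ is that of Corollary \ref{cor:power} with $\bar b=E_1w$, $\bar f=E_1h$, $\Sigma=\int(w-E_1w)^{\otimes2}$ and
\begin{equation}\label{eq:gamma}
\gamma(t,s)=\frac12\int_0^2\int_{[0,1]^{q-2}}\tilde w\big(t,u,\psi(x+s)\big)\,\tilde h\big(t,u,\psi(x)\big)\dd u\dd x,
\end{equation}
where $\tilde w=(E_q-E_1)w$ and $\tilde h=(E_q-E_1)h$.
\end{enumerate}
\end{theorem}

\begin{proof}
The limits $\bar b$ and $\bar f$ are linear in the weights, and $\gamma$ is bilinear. By \eqref{eq:bilinear} it suffices to compute them on the orthogonal basis $e_\mu(u)=\prod_j\cos(\pi\mu_ju_j)$, $\mu\in\{0,1,\dots\}^p$. Since $\cos(\pi l\psi(x))=\cos(\pi lx)$ for integers $l$,
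\[
(e_\mu)_N(t)=\prod_j\cos(\pi\mu_ja^{j-1}t)+O(1/a).
\]
The product is the average of $e^{\ii\pi\omega t}$ over all choices of signs in $\omega=\sum_j\pm\mu_ja^{j-1}$. By the Riemann-Lebesgue lemma, $w_N\rightharpoonup E_1w$ and $h_N\rightharpoonup E_1h$, which also gives $\Sigma$.

Next, whenever $\|b\|$ is bounded and $|\omega|/\sqrt N\to\infty$,
\begin{equation}\label{eq:fast}
b(t+s/\sqrt N)e^{\ii\pi\omega t}\rightharpoonup0 .
\end{equation}
Indeed, its integral against a smooth $\varphi$ with compact support in $(0,1)\times\R$ equals
\[
\int b(t)e^{\ii\pi\omega t}\int\varphi(t-s/\sqrt N,s)\,e^{-\ii\pi\omega s/\sqrt N}\dd s\dd t,
\]
and the inner integral is $O(\sqrt N/|\omega|)$ by integration by parts. If $\mu_j\ne0$ for some $j>q$, all frequencies of $e_\mu$ are of this kind, because $q>p/2$. So $h-E_qh$ contributes to neither $\bar f$ nor $\gamma$, whatever $b$ is. Corollary \ref{cor:power} now gives (a).

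Let $w=e_\mu$ and $h=e_{\mu'}$. If either depends on $u_1$ alone, then $\gamma=0$. Otherwise, a product $e^{\ii\pi\omega(t+s/\sqrt N)}e^{-\ii\pi\omega't}$ tends weakly to zero unless $\omega-\omega'$ and $\omega/\sqrt N$ are both bounded. This requires the signed indices to agree for $j\ge2$ and to vanish for $j>q$. In that case $\omega/\sqrt N$ tends to $\pm\mu_q$ if $p$ is even, and to $0$ if $p$ is odd. Averaging over signs, we find for even $p$ that
\[
\gamma(t,s)=\cos(\pi\mu_qs)\,E_1(e_\mu e_{\mu'})(t)\,\mathbf 1\{\mu_j=0\text{ for }j>q\},
\]
which is \eqref{eq:gamma}. For odd $p$ the same formula holds with $s$ set to zero. Then $\Gamma=\int\tilde w\tilde h$ is constant, and Corollary \ref{cor:power} gives the normal limit in (b). By (a), \eqref{eq:tilt} and the Neyman-Pearson lemma, no admissible spacing test is more powerful than the one-sided test for a unit-variance normal shift of size $\sigma\|E_qh\|$. The choice $w=E_qh$ achieves this shift, whereas $T^h$ achieves $\sigma\|h\|$.
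\end{proof}

\begin{example*}[Gaussian location model]
Let $F=\mathcal N(0,1_p)$ and $G=\mathcal N(\theta/\sqrt N,1_p)$ with $p\geq3$ odd, and let $w=\Phi^{-1}$ component-wise. Then $T^w\to\mathcal N(\sigma\theta,1_p)$, but
\[
S^w\to\mathcal N\big(\sigma(\theta_1,\dots,\theta_{(p+1)/2},0,\dots,0),\,1_p\big).
\]
By Theorem \ref{thm:limit}, the last components of $S^w$ and $T^w$ are asymptotically independent under $\Hnull$.
\end{example*}

\begin{example*}[A random shift in the plane]
Let $p=2$, $w(u)=\sqrt2\cos(\pi u_2)$ and $h=\theta_1\sqrt2\cos(\pi u_1)+\theta_2w$. The rank statistic $T^w$ tends to $\mathcal N(\sigma\theta_2,1)$. Here $\gamma(t,s)=\theta_2\cos(\pi s)$, so that, with $V$ standard normal and independent of $B$,
\[
S^w\to V+\sigma\theta_2\int_0^1\cos\big(\pi\kappa B(t)+\sqrt2\,\alpha\theta_1\sin(\pi t)\big)\dd t .
\]
Under $\Hnull$ the joint limit of $(S^w,T^w)$ has correlation $\int_0^1e^{-\pi^2\kappa^2t(1-t)/2}\dd t$, about $0.47$ for equal sample sizes. By the Riemann-Lebesgue lemma, the random shift vanishes as $\theta_1\to\infty$. A signal in the first coordinate, which does not affect $T^w$, thus removes the power of $S^w$ against the second.
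\end{example*}

\section*{Considerations beyond contiguity}

It remains to determine how large a signal in a coordinate $j>q$ must be before spacings along the snake notice it. Likelihood ratio arguments are no longer available, and we use the structure of the sorted ranks instead. Let $F$ be uniform on the cube. This covers all product laws, as sorted ranks are invariant under increasing transformations of each coordinate. Put
\[
L=a^{p-j+1}=N^{(p-j+1)/p},
\]
so that $L\to\infty$ and $L=o(\sqrt N)$. We need one estimate on the renewal sequence of a binomial walk. For a polynomial in $z$, let $\|\cdot\|_*$ be the sum of the moduli of its coefficients; this norm is submultiplicative.

\begin{lemma}\label{lem:renewal}
With $\zeta=\alpha+\beta z$, we have $\|(1-z)\sum_{0\le s<t}\zeta^{Ks}\|_*\le C$ for all integers $K,t\ge1$.
\end{lemma}

\begin{proof}
Note that $1-\zeta=\beta(1-z)$. Unimodality of the binomial law gives $\|(1-\zeta)\zeta^i\|_*\le Ci^{-1/2}$, and hence $\|(1-\zeta)^3\zeta^i\|_*\le Ci^{-3/2}$. The terms with $s<K$ thus contribute at most $2+C\sum_{1\le s<K}(Ks)^{-1/2}\le C$. For the others, let $A=K^{-1}\sum_{0\le i<K}\zeta^i$. Then $(1-\zeta)A=(1-\zeta^K)/K$, and $1-A=(1-\zeta)A'$ for a polynomial with $\|A'\|_*\le K$. From $1=A(2-A)+(1-A)^2$ we get
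\[
(1-\zeta)\sum_{K\le s<t}\zeta^{Ks}=\frac{(2-A)(\zeta^{K^2}-\zeta^{Kt})}K+(A')^2\sum_{K\le s<t}(1-\zeta)^3\zeta^{Ks},
\]
whose norm is at most $6/K+CK^2\sum_{s\ge K}(Ks)^{-3/2}\le C$.
\end{proof}

\begin{theorem}\label{thm:boundary}
Read sorted ranks along the snake, and fix $j>q$. Let $X$ be uniform on the cube, and let $Y$ have density $1+L^{-1}g_N(u_j)$, where $g_N\to g$ in $L^2(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item If $g=0$, then $S^b\to\mathcal N(0,1)$, as under $\Hnull$, for all uniformly bounded real weights with $\Var b\to1$.
\item Let $w$ be a continuous centered real function of $u_j$, and let $b_x=w(\psi(x/(\beta L)))+o(1)$ uniformly in $x$, as holds for the weights of \cite{EP22}. Then
\[
S^b\to\mathcal N\Big(0,\ \|w\|^2+\frac{2\beta^2}{\pi^2}\sum_{l\ge1}\frac{\hat w_l^2\,\hat g_l^2}{l^2}\Big),
\]
where $\hat w_l$ and $\hat g_l$ are the coefficients of $w$ and $g$ with respect to $\sqrt2\cos(\pi lu)$.
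\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Coupling with the null.} Cut the label sequence into $R=N/L$ blocks of length $L$, indexed by $r=0,\dots,R-1$, and let $\nu_r$ count the $Y$'s in block $r$. Membership in blocks is determined by the first $j-1$ coordinates. These have their null law and are independent of the remaining ones. Hence $\nu=(\nu_r)$ has its null law, and given $\nu$ the label patterns of the blocks are independent. The conditional law of pattern $r$ depends only on $\nu_r$ and the parity of $r$. Its $\chi^2$ divergence from its null counterpart is at most $(1+\|g_N\|^2/L^2)^L-1=O(1/L)$. We can therefore couple the null and the alternative with the same $\nu$, independently across blocks given $\nu$, so that each pair of patterns differs with probability $O(L^{-1/2})$.

Let $S_r^0$ and $S_r^1$ be the contributions of block $r$ to $\sum_ib_{M_{i-1}}\eps_i$ under the null and the alternative. Burkholder's inequality for the $\tilde\eps_i$, together with \eqref{eq:pi}, gives $\E(S_r^0)^8=O(R^{-4})$. By Cauchy-Schwarz and the $\chi^2$ bound, $\E(S_r^1)^4=O(R^{-2})$. A second application of Cauchy-Schwarz gives $\sum_r\E(S_r^1-S_r^0)^2=O(L^{-1/4})$. By conditional independence,
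\begin{equation}\label{eq:coupling}
S^b_{\mathrm{alt}}=S^b_{\mathrm{null}}+\Delta+o_\P(1),\qquad\Delta=\sum_r\E[S_r^1-S_r^0\mid\nu].
\end{equation}

To compute $\Delta$, single out one $X$ in block $r$, with $j$-th coordinate $U$, and let $J$ be the number of $Y$'s of the block that precede it. Under the null, $J$ is uniform on $\{0,\dots,\nu_r\}$. Under the alternative it would also be uniform if this one $X$ were drawn from $G$, since it would then be exchangeable with the $Y$'s. That is, $\E[(1+g_N(U)/L)\mathbf 1_{J=y}\mid\nu_r]=1/(\nu_r+1)$ for $0\le y\le\nu_r$. The $Y$'s contribute the same amount to $S_r^0$ and $S_r^1$, and so
\begin{equation}\label{eq:delta}
\Delta=\frac1{\kappa\sqrt N}\sum_r\sum_{y=0}^{L}b_{M_{rL}+y}\,d_r(y,\nu_r),\qquad
d_r(y,\nu_r)=\Big(1-\frac{\nu_r}L\Big)\E[g_N(U)\mathbf 1_{J=y}\mid\nu_r].
\end{equation}
Note that $\sum_yd_r(y,\nu_r)=0$ and $\sum_y|d_r(y,\nu_r)|\le\|g_N\|$.

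\medskip\noindent\emph{Bounding the drift.} We claim that
\begin{equation}\label{eq:drift}
\E\Delta^2\le C\|b\|_\infty^2\|g_N\|^2 .
\end{equation}
For $i\le2N/3$, the null law of the first $i$ labels has density
\[
\P(\mathrm{Bin}(N-i,\beta)=n-M_i)\big/\P(\mathrm{Bin}(N,\beta)=n)\le C
\]
with respect to independent Bernoulli$(\beta)$ labels, and the same holds for the last $i$. Split the sum over $r$ in \eqref{eq:delta} into two halves, and each half by parity. Reading the labels backwards and replacing $b_x$ by $b_{n-x}$ and $y$ by $\nu_r-y$ puts the second half in the same form as the first. So it suffices to bound the sum over one parity class in the first half, with independent labels.

Let $\bar d(y)=\E d_r(y,\nu_r)$ and $\chi(x)=\sum_yb_{x+y}\bar d(y)$, and abbreviate $\varrho=\|b\|_\infty\|g_N\|$. The summands differ from $\chi(M_{rL})$ by martingale differences bounded by $2\varrho$, whose sum has variance $O(R\varrho^2)$. Along a parity class, $M_{rL}$ is a random walk with $\mathrm{Bin}(2L,\beta)$ steps. If $\Pi$ is its transition operator, the Markov property gives
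\[
\E\Big(\sum_r\chi(M_{rL})\Big)^2\le2R\,\|\chi\|_\infty\sup_t\Big\|\sum_{0\le s<t}\Pi^s\chi\Big\|_\infty .
\]
Since $\bar d$ sums to zero and is supported in $[0,L]$, its generating polynomial is $(1-z)$ times a polynomial of norm at most $L\|g_N\|$. By Lemma \ref{lem:renewal} with $K=2L$, the supremum is at most $CL\varrho$. The right side is therefore $O(N\varrho^2)$, which proves \eqref{eq:drift}. Part (a) follows from \eqref{eq:coupling}, \eqref{eq:drift} and Theorem \ref{thm:limit}.

\medskip\noindent\emph{The critical scale.} By \eqref{eq:var}, \eqref{eq:drift} and Fej\'er's theorem, we may assume that $b_x=\sum_l\sqrt2\,\hat w_l\cos(\pi lx/(\beta L))$ for all integers $x$, with finitely many terms. Define the phase $\phi_r=M_{rL}/(\beta L)-r$. Fix $l\ge1$ and put $e_r=e^{\ii\pi l\phi_r}$. We evaluate the contribution of $e^{\ii\pi lx/(\beta L)}$ to \eqref{eq:delta} by martingale approximation, in the manner of \cite{GL78}. Error terms are estimated on each half of the blocks under independent labels. They transfer to the true law by the density bound above, because on the second half the earlier labels enter only through a common factor of modulus one.

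As before, $d_r(y,\nu_r)$ may be replaced by its mean $\bar d_r(y)$, at a cost of $O_\P(L^{-1/2})$ in $\Delta$. Up to groups of $L/a$ points, an even block is ordered by increasing $u_j$ and an odd block by decreasing $u_j$. By the law of large numbers, $J/(\beta L)$ is thus $U+o_\P(1)$ in the first case and $1-U+o_\P(1)$ in the second. Hence
\[
\sum_ye^{\ii\pi l(M_{rL}+y)/(\beta L)}\bar d_r(y)=e_r\Big(\alpha\int_0^1e^{(-1)^r\ii\pi lu}g(u)\dd u+o(1)\Big)=e_r\big(\vartheta+(-1)^r\vartheta'\big),
\]
where the constants $\vartheta,\vartheta'$ do not depend on $r$, $\vartheta\to\alpha\hat g_l/\sqrt2$, and $\vartheta'$ is bounded.

The increments $\phi_{r+1}-\phi_r=(\kappa\sqrt N/L)\sum_{i\in\text{block }r}\eps_i$ are independent and centered, with variance $\kappa^2/L$ and fourth moment $O(L^{-2})$. Write $e_{r+1}=e_r(\lambda+\eta_r)$ with $\E\eta_r=0$. Then $1-\lambda\sim\pi^2l^2\kappa^2/(2L)$, and $\eta_r$ equals $\ii\pi l(\phi_{r+1}-\phi_r)$ up to a centered term of variance $O(L^{-2})$. Telescoping gives
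\[
(1-\lambda)\sum_re_r=\sum_re_r\eta_r+O(1),\qquad-(1+\lambda)\sum_r(-1)^re_r=\sum_r(-1)^re_r\eta_r+O(1).
\]
The alternating sum is therefore $o_\P(\sqrt N)$. Since $L=o(\sqrt N)$, the first identity yields
\[
\frac1{\sqrt N}\sum_re_r=\frac{2\ii}{\pi l\kappa}\sum_ie_{r(i)}\eps_i+o_\P(1),
\]
where $r(i)$ is the block containing $i$. Taking real parts, summing over $l$ and using $\alpha/\kappa^2=\beta$, we arrive at
\[
S^b_{\mathrm{null}}+\Delta=\sum_i(b_{M_{i-1}}+v_i)\eps_i+o_\P(1),\qquad v_i=-\frac{2\beta}\pi\sum_l\frac{\hat w_l\hat g_l}l\sin(\pi l\phi_{r(i)}).
\]

We finish by applying Lemma \ref{lem:stable} under the true null law. Uniformly in $i$, the phase $\phi_{r(i)}$ differs from $M_{i-1}/(\beta L)-i/L$ by $O(L^{-1/2})$ in mean. As $N/L\gg\sqrt N$, Lemma \ref{lem:average} and \eqref{eq:fast} show that $N^{-1}\sum_{i\le Nt}b'_{M_{i-1}}e^{\ii\pi l\phi_{r(i)}}\to0$ in probability, for all bounded weights $b'$, all $t$ and all integers $l\ne0$. Thus the partial averages of $v_i$ and of $b_{M_{i-1}}v_i$ vanish, while the average of $v_i^2$ tends to $2\beta^2\pi^{-2}\sum_l\hat w_l^2\hat g_l^2/l^2$. By Lemma \ref{lem:average} again, the partial averages of $b_{M_{i-1}}$ vanish and the average of its square tends to $\|w\|^2$. Lemma \ref{lem:stable} and \eqref{eq:coupling} give (b).
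\end{proof}

\begin{example*}[Gaussian location model continued]
A shift of size $\theta/L$ in coordinate $j>q$ corresponds to $g=\theta\Phi^{-1}$. By (a), no linear spacing statistic with bounded weights detects a shift of smaller order. By (b), the two-sided test with $w(u)=u_j-1/2$ has limiting power above its level for every $\theta\ne0$, and this power tends to one as $|\theta|\to\infty$. At levels below $1/2$, the limiting power of the one-sided test stays below $1/2$ for all $\theta$. In the last coordinate the detection rate is $N^{-1/p}$, against $N^{-1/2}$ for the rank test built from the same ranks and weights.
\end{example*}

\section*{Conclusion}

Linear spacing statistics resolve the label sequence down to $\sqrt N$ positions and no further. For a fixed weight function on the line this limit is never met, which explains the classical equivalence with rank statistics. Multivariate ranks do meet it, and the choice of curve then decides how much power survives. Exact $p$-values from spacings are compatible with full efficiency precisely when most stretches of $\sqrt N$ consecutive cells are concentrated in the sense of \eqref{eq:local}, so in practice the snake should be replaced by a curve such as Hilbert's. The results on local power hold for any consistent rank map. The sharp rates of Theorem \ref{thm:boundary} were proved for sorted ranks and independent coordinates, and we do not know whether optimal transport ranks obey the same rates.

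\end{document}
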